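\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\cov}{cov}
\newcommand{\Kc}{\overline{K}}

\newlist{researchquestions}{enumerate}{1}
\setlist[researchquestions]{label*=\textbf{RQ\arabic*}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Pointwise Proof of the Interaction Bound for Asymmetric Shapley Values on Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit the main theorem of Kelen, Petreczky, Kersch, and Bencz\'ur on Asymmetric Shapley Values (ASV). It states that for generalized additive models (GAMs), the interaction of variance reduction between two sets of features is at most minus twice the covariance of their fitted components.
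We first prove the theorem in full by a single three-line calculation with residuals. The target variable cancels at each data point, and the optimal models of the two separate feature sets never appear.
Second, we show that the same calculation gives additivity for independent features and the exact gap in the bound.
Finally, we apply it to imperfectly trained models on finite samples.
\end{abstract}

\section{Introduction}

Feature attribution methods such as SHAP~\cite{lundberg} reveal the inputs of a model one at a time, and credit each input with the change that follows. Asymmetric Shapley Values (ASV)~\cite{frye} restrict the order, for instance by revealing causes before their effects. The intention is that information shared by a cause and its effect is credited to the cause.

However, a feature can also gain from being revealed late, since two features may explain more variance together than the sum of what they explain apart. Kelen et al.~\cite{kelen} call this difference the interaction of variance reduction. Their main result~\cite[Theorem~VI.2]{kelen} bounds it for generalized additive models (GAMs), and shows that coming late is no advantage when the fitted components have nonnegative covariance.

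Their proof introduces three optimal models, expresses the predictive power of each through its covariance with the target, and then expands and regroups these expressions. Yet the bound itself contains only one of the models and no covariance with the target. This suggests three questions:
\begin{researchquestions}[itemindent=1em]
    \item Can the bound be proved without these intermediate quantities?\label{rq1}
    \item Does the shorter argument also give the related known results?\label{rq2}
    \item Does it apply to trained models?\label{rq3}
\end{researchquestions}
We answer all three positively. Our main contribution is the proof of Theorem~\ref{st:bound}, which uses the definition of an infimum and one identity between real numbers.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:gam} contains the complete proof and does not depend on any later section. Section~\ref{sec:gap} derives the related results, and Section~\ref{sec:practice} treats trained models.

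\section{Related literature}\label{sec:related}

The theorem and its original proof are due to Kelen et al.~\cite[Appendix~F]{kelen}. We keep one idea from that proof: a component of the joint model is an admissible predictor for its own features, so it cannot beat the best such predictor. Removing features without refitting is also the basis of dropout importance, which is compared with refitting in~\cite{gao}.

The closest later result is the DIP decomposition of K\"onig, G\"unther, and von Luxburg~\cite[Theorem~6]{koenig}. For two feature groups with arbitrary interactions inside each group, it gives an exact formula that implies the bound. It relies on the residual of the best additive model having zero conditional expectation given either group~\cite[Theorem~5]{koenig}. In contrast, our proof of the bound uses no orthogonality, and it also covers models that are additive inside the groups. Apart from these two routes, we know of no earlier proof.

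In linear regression, positive interaction has long been studied as enhancement or suppression~\cite{hamilton,friedman}. The identity we use is classical too. It is the parallelogram form of the British flag theorem, by which the alternating sum of squared distances from a point to the vertices of a parallelogram does not depend on the point.

\section{Background}\label{sec:background}

\subsection{Restricted conditional expectation}
Let $T$ be a square-integrable target, and let $\sigma^2$ denote variance. For a list of features $Z=(Z_1,\dots,Z_k)$, which may be vector-valued, the additive predictors are
\begin{equation*}
    K(Z)=\Big\{\sum_i f_i(Z_i) : f_i \text{ measurable},\ E[f_i(Z_i)^2]<\infty\Big\}.
\end{equation*}
We write $\Kc(Z)$ for the closure of $K(Z)$ in $L^2$. The residual variance of $Z$ is
\begin{equation}\label{eq:D}
    D(Z)\stackrel{def}{=}\inf_{A\in\Kc(Z)}\sigma^2(T-A).
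\end{equation}
By continuity, the infimum over $K(Z)$ is the same. As in~\cite[Appendix~A]{kelen}, the \emph{restricted conditional expectation} $E^r[T\mid Z]$ is a predictor that attains~\eqref{eq:D}.

\subsection{Interaction of variance reduction}
Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$. Predictive power and interaction are defined in~\cite{kelen} as
\begin{align}
    L^r_T(Z)&=\sigma^2(T)-D(Z),\\
    W^r_T(X;Y)&=L^r_T(X,Y)-L^r_T(X)-L^r_T(Y)\nonumber\\
    &=D(X)+D(Y)-\sigma^2(T)-D(X,Y).\label{eq:W}
\end{align}
ASV credits $Y$ with the variance reduction $L^r_T(Y)$ when it is revealed first, and with $L^r_T(Y)+W^r_T(X;Y)$ when it follows $X$. The ordering thus acts as intended when $W^r_T(X;Y)\le 0$.

\section{The bound on Generalized Additive Models}\label{sec:gam}

\begin{theorem}[Interaction bound, Kelen et al.]\label{st:bound}
If $E^r[T\mid X,Y]=F_X+F_Y$ with $F_X\in\Kc(X)$ and $F_Y\in\Kc(Y)$, then
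\begin{equation*}
    W^r_T(X;Y)\le-2\cov(F_X,F_Y).
\end{equation*}
\end{theorem}
\begin{proof}
Let $t,u,v$ be $T,F_X,F_Y$ with their means subtracted. By~\eqref{eq:D}, $D(X)\le E[(t-u)^2]$ and $D(Y)\le E[(t-v)^2]$, so
\begin{align*}
    W^r_T&=D(X)+D(Y)-E[t^2]-E[(t-u-v)^2]\\
    &\le E\big[(t-u)^2+(t-v)^2-t^2-(t-u-v)^2\big]\\
    &=E[-2uv]=-2\cov(F_X,F_Y).\qedhere
\end{align*}
\end{proof}

The last line holds point by point, because
\begin{equation}\label{eq:squares}
    (t-u)^2+(t-v)^2-t^2-(t-u-v)^2=-2uv
\end{equation}
for all real numbers. This can be seen without expanding. The left side is a quadratic form that vanishes when $u=0$ and when $v=0$, so it is a multiple of $uv$, and only the last square contains that product.

Theorem~\ref{st:bound} is the full result of~\cite{kelen}. The sizes $n,m$ and the joint distribution are arbitrary, and the decomposition need not be unique. The condition on $F_X$ and $F_Y$ says that they are components of a GAM, or limits of such components. It is not printed inside the statement in~\cite{kelen}, but the proof there takes $F_X\in K(X)$ and $F_Y\in K(Y)$. The next example shows that it cannot be dropped.

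\begin{example}[Non-additive component]
Let $X_1,X_2$ be independent uniform signs, and let $T=Y_1=X_1X_2$. Then $T$ is uncorrelated with every element of $\Kc(X)$, so $L^r_T(X)=0$. Since $L^r_T(Y)=L^r_T(X,Y)=1$, the interaction is zero. The functions $F_X=X_1X_2/2$ and $F_Y=Y_1/2$ sum to $T=E^r[T\mid X,Y]$, but $-2\cov(F_X,F_Y)=-1/2$.
\end{example}

The saving over~\cite{kelen} comes from comparing predictors at the start, directly on the residuals, instead of at the end. Three parts of the original argument then become unnecessary:
\begin{itemize}
    \item the separate optimal models $E^r[T\mid X]$ and $E^r[T\mid Y]$, whose existence rests on the Hilbert projection theorem;
    \item the conversion of three predictive powers to the form $2\cov(T,A)-\sigma^2(A)$;
    \item the expansion of the joint predictive power and the matching of its terms with those of the separate models, in place of which we have~\eqref{eq:squares}.
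\end{itemize}
This answers~\ref{rq1}. We note that the original proof is already elementary, and that~\eqref{eq:squares} produces the same cross term as its expansion. The gain lies in having fewer objects and steps, and the inequality applied is the same.

\section{Analysis of the gap}\label{sec:gap}

Applying~\eqref{eq:squares} to centered variables and taking expectations gives, for any square-integrable $U$ and $V$,
\begin{multline}\label{eq:var}
    \sigma^2(T-U)+\sigma^2(T-V)-\sigma^2(T)\\
    -\sigma^2(T-U-V)=-2\cov(U,V).
\end{multline}
For $A\in\Kc(Z)$, we call $\varepsilon_Z(A)=\sigma^2(T-A)-D(Z)\ge0$ the \emph{excess error} of $A$.

\begin{proposition}\label{prop:gap}
For all $U\in\Kc(X)$ and $V\in\Kc(Y)$,
\begin{multline}\label{eq:gap}
    W^r_T(X;Y)+2\cov(U,V)\\
    =\varepsilon_{X,Y}(U+V)-\varepsilon_X(U)-\varepsilon_Y(V).
\end{multline}
\end{proposition}
\begin{proof}
Subtract~\eqref{eq:var} from~\eqref{eq:W}.
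\end{proof}

For $U=F_X$ and $V=F_Y$, the first excess error is zero. The gap in Theorem~\ref{st:bound} is therefore $\varepsilon_X(F_X)+\varepsilon_Y(F_Y)$, and equality holds exactly when neither component, used alone, can be improved by refitting. Two further results follow. The first is~\cite[Theorem~VI.1]{kelen}.

\begin{theorem}[Independent features]\label{st:indep}
If $X$ and $Y$ are independent, then $W^r_T(X;Y)=0$.
\end{theorem}
\noindent The proof is in Appendix~\ref{apx:indep}. The second result identifies the gap as the power of each feature set to predict the component of the other.

\begin{theorem}[Exact interaction]\label{st:exact}
Under the assumptions of Theorem~\ref{st:bound},
\begin{equation*}
    W^r_T(X;Y)=-2\cov(F_X,F_Y)-L^r_{F_Y}(X)-L^r_{F_X}(Y).
\end{equation*}
\end{theorem}
\noindent The proof is in Appendix~\ref{apx:exact}. If $X$ and $Y$ are single vector-valued features, then $L^r_{F_Y}(X)=\sigma^2(E[F_Y\mid X])$, and likewise for the other term. The right side is then the negative of the main effect dependency term in~\cite[Theorem~6]{koenig}. The formula should thus be credited to K\"onig et al., and we only adapt it to models that are additive inside the groups.

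Answering~\ref{rq2}, identity~\eqref{eq:squares} underlies both GAM theorems of~\cite{kelen} and the dependency term of~\cite{koenig}.

\section{Trained models in practice}\label{sec:practice}

Since~\eqref{eq:squares} holds at each data point, \eqref{eq:var} also holds for the empirical moments of any sample. Let $U+V$ be a trained joint GAM, and let $G$ and $H$ be models trained on $X$ and on $Y$. None of them has to be optimal. Let $\widehat W$ be obtained from~\eqref{eq:W} using the sample variances of $T$ and of the three residuals. Then
\begin{align*}
    \widehat W+2\,\widehat{\cov}(U,V)={}&\hat\sigma^2(T-G)-\hat\sigma^2(T-U)\\
    &+\hat\sigma^2(T-H)-\hat\sigma^2(T-V).
\end{align*}
For~\ref{rq3}, this means that the measured bound can fail only if a separately trained model is worse on the sample than the corresponding component of the joint model. Failures on the PM2.5 dataset are traced to this cause in~\cite[Section~IX]{kelen}, and are removed by allowing the component to replace the separate model. The formula shows that this repair always succeeds, provided that the better model is selected on the sample used for the measurement.

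\section{Conclusions}

In this note, we proved the interaction bound of Kelen et al.\ by bounding two residual variances and averaging an identity between four squares. The proof needs neither the separate optimal models nor any covariance with the target. The same identity gives additivity under independence, the exact gap, and a version of the bound for trained models.

\section{Appendix}

\subsection{Proof of Theorem~\ref{st:indep}}\label{apx:indep}
\begin{proof}
For all $U\in K(X)$ and $V\in K(Y)$, independence gives $\cov(U,V)=0$. Hence, by~\eqref{eq:gap},
\begin{equation*}
    -\varepsilon_X(U)-\varepsilon_Y(V)\le W^r_T(X;Y)\le\varepsilon_{X,Y}(U+V).
\end{equation*}
The left side has supremum zero over $U$ and $V$. The right side has infimum zero, since $K(X)+K(Y)=K(X,Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{st:exact}}\label{apx:exact}
\begin{proof}
By~\eqref{eq:gap} and symmetry, it suffices to show that $\varepsilon_X(F_X)=L^r_{F_Y}(X)$. Let $R=T-F_X-F_Y$. For $B\in\Kc(X,Y)$, the quadratic $s\mapsto\sigma^2(R-sB)$ is minimal at $s=0$, so $\cov(R,B)=0$. Taking $B=F_Y-A$ with $A\in\Kc(X)$ gives
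\begin{equation*}
    \sigma^2(T-F_X-A)=\sigma^2(R)+\sigma^2(F_Y-A).
\end{equation*}
On each side, subtract the infimum over $A$ from the value at $A=0$. On the left this gives $\varepsilon_X(F_X)$, because $F_X+A$ ranges over all of $\Kc(X)$. On the right it gives $L^r_{F_Y}(X)$.
\end{proof}

\end{document}
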